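# A CRITICAL DRIFT CONSTANT FOR THE NEAREST NEIGHBOR AUTOREGRESSIVE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonparametric autoregression fitted by nearest neighbors inherits the stability of the process that generated the data. The number of neighbors grows polynomially, and the autoregression function is Lipschitz with $|m(x)|\le C_1+c|x|$. In dimension one the critical value of $c$ is $c_*=0.8105\ldots$, the real root of $c+c^2+c^3=2$. In every higher dimension it is $1/\sqrt2$. Below the critical value, under moment and mixing assumptions and with a suitable estimate of the innovation density, the bootstrap process is geometrically absolutely regular and its stationary density is consistent. Above it, we construct smooth models with an exponential moment for which, along a subsequence of sample sizes, the fitted process spends a positive fraction of its time in a spurious attractor. In dimension one even the bootstrap of the sample mean then fails. A Lipschitz constant below 1 also suffices for stability, and this bound cannot be raised: we give an example with Student innovations in which the bootstrap marginal distribution is inconsistent along the full sequence of sample sizes. The critical values themselves are not decided.

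*2020 Mathematics Subject Classification.* Primary 62G09; secondary 62M10, 60J05.

*Key words and phrases.* Bootstrap, nonparametric autoregression, nearest neighbors, Lyapunov function, geometric ergodicity, inconsistency.

## 1. INTRODUCTION

A model-based bootstrap for a time series iterates an estimated map many times. Accuracy of the estimate on the bulk of the data is therefore not enough. The simulated process must also return quickly from regions where the estimate is poor.

For the model $X_t=m(X_{t-1})+\varepsilon_t$, this problem was studied by Franke, Kreiss, Mammen and Neumann (1998), hereafter FKMN. All our references are to the 1998 version of that paper. They assume
$$|m(x)|\le C_1+c|x|\qquad\text{for some } c<1. \tag{1.1}$$
Their Theorems 3.1 and 3.2 give geometric mixing of the bootstrap process and consistency of its stationary distribution, provided that the estimators are accurate and that $\widehat m$ also satisfies a bound of the form (1.1). This last requirement is their condition (A4)(i). They then propose the nearest neighbor estimator and prove its accuracy, but they do not verify (A4)(i) for it. Other work avoids the question by truncating a kernel estimator, as in Franke, Kreiss and Mammen (2002) and Politis and Wu (2023). The latter authors also assume that $m$ is a contraction. For the unmodified nearest neighbor estimator, the evident bound is $|\widehat m(x)|\le C+2c|x|$, which covers $c<1/2$. We know of no earlier result on the remaining range.

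We determine how far the conclusions of FKMN extend to their estimator. They hold for $c<c_*=0.8105\ldots$, and for every $c>c_*$ they fail in a model that satisfies all the assumptions FKMN make on the data. Their theorems, which assume (A4)(i), are not contradicted. Our example shows that this condition can neither be dropped nor be deduced from the other assumptions.

The constant has a simple origin. Suppose that a rare innovation of size $R$ is followed by values near $cR,c^2R,c^3R$ and then by a value near zero. Suppose also that these excursions together just fill one neighborhood. To the right of $R/2$ the estimator is then close to $(c+c^2+c^3)R/4$. This is a fixed point as soon as $c+c^2+c^3>2$. The main work is to prove that no other arrangement of the data, including those that make the fitted process alternate in sign, destroys stability for a smaller $c$. We also find the critical constant for vector autoregressions and the critical Lipschitz constant.

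Several ideas are borrowed. Two of our Lyapunov functions use the distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011). The third follows the pattern of small-gain constructions in control theory; see Jiang, Mareels and Wang (1996). The attraction of local averages towards clusters of data, which drives the examples, is the mean shift effect of Fukunaga and Hostetler (1975).

## 2. DRIFT OF THE FITTED AUTOREGRESSION: A LYAPUNOV FUNCTION BUILT FROM THE DATA

This section is deterministic. Let $X_0,\dots,X_T$ be points of $\mathbb R^d$, which carries the Euclidean norm, and put $\varepsilon_t=X_t-m(X_{t-1})$. Let $I(x)$ consist of the $N$ indices $t\in\{1,\dots,T\}$ with the smallest values of $|X_{t-1}-x|$, ties being broken by the index. Denote the largest of these $N$ distances by $r(x)$. The nearest neighbor estimator is
$$\widehat m(x)=N^{-1}\sum_{t\in I(x)}X_t .$$
We use two conditions.

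**(B1)** The function $m$ has Lipschitz constant $L<\infty$ and satisfies (1.1).

**(B2)** For some $B<\infty$ we have $r(0)\le B$, $|X_T-X_0|\le B\sqrt N$ and
$$\sup_x N^{-1}\sum_{t\in I(x)}|\varepsilon_t|^2\le B^2 .$$

They imply
$$r(x)\le |x|+B,\qquad |\widehat m(x)|\le 2c|x|+C_1+2B. \tag{2.1}$$

To get beyond (2.1), we use the fact that in a time series every response but the last is also a design point. The responses averaged in one step are therefore candidates for the neighborhood used in the next step. The following lemma says what this implies for two neighborhoods that try to send the process to each other. One should think of $A_i$ as a random member of the $i$th neighborhood, and of $Y_i$ as the successor of a random member of the other one.

**Lemma 2.1.** *Let $0<c<c_*$. For $i=1,2$, let $0\le l_i\le u_i$ with $u_1+u_2>0$, and let $A_i\in[l_i,u_i]$ and $Y_i\ge0$ be random variables such that*

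- *(i) $Y_2\le cA_1$ and $Y_1\le cA_2$ in the stochastic order,*
- *(ii) $P(Y_i\in F)\le P(A_i\in F)$ for all Borel sets $F\subseteq(l_i,u_i)$.*

*Then $EY_i<(l_i+u_i)/2$ for at least one $i$.*

Put $c_*(1)=c_*$ and $c_*(d)=1/\sqrt2$ for $d\ge2$. Our stability condition is
$$c<c_*(d)\qquad\text{or}\qquad L<1. \tag{2.2}$$

**Theorem 2.1.** *Assume (B1), (B2) and (2.2). Then there is a measurable function $V$, depending on the data, such that for all $x,z\in\mathbb R^d$*
$$|x|\le V(x)\le C(1+|x|),\qquad V(\widehat m(x)+z)\le\theta V(x)+C(1+|z|). \tag{2.3}$$
*The constants $\theta<1$ and $C<\infty$ depend only on $C_1,c,L$ and $B$.*

Inequality (2.3) takes over the role of (A4)(i). It matters that the constants do not depend on the sample, although $V$ does.

## 3. THE NEAREST NEIGHBOR AUTOREGRESSIVE BOOTSTRAP

From now on the data follow the Markov model $X_t=m(X_{t-1})+\varepsilon_t$ with i.i.d. innovations and transition kernel $P$. As in FKMN, we put $\widehat\varepsilon_t=X_t-\widehat m(X_{t-1})$ and
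$$\widehat p(z)=\frac1{Th^d}\sum_{t=1}^TK\Big(\frac{z-\widehat\varepsilon_t}{h}\Big),\qquad X_t^*=\widehat m(X^*_{t-1})+\varepsilon_t^*,$$
where the $\varepsilon^*_t$ are drawn independently from $\widehat p$. Stars refer to the conditional distribution given the data. Since $\widehat m$ takes finitely many values, the bootstrap process has at least one stationary distribution. We write $\|\mu-\mu'\|=\sup_F|\mu(F)-\mu'(F)|$, and we use the same symbol for a distribution and its density.

**(B3)** For some $0<a\le b<1$ and all large $T$, we have $T^a\le N\le T^b$. The kernel $K$ is a Lipschitz probability density with compact support, and $h\to0$.

**(B4)**

- (i) The innovations have mean zero, a Lipschitz density $p$, and a finite moment of some order $M>4/a$.
- (ii) The chain is stationary with marginal distribution $\pi$ and is geometrically absolutely regular. Moreover, $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$.

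Under (B1) and (B4)(i), the stationary chain satisfies (B4)(ii) whenever $p$ is everywhere positive. A weaker sufficient condition for $d=1$ is (A3) of FKMN. Below, $C$ denotes a large and $\vartheta$ a small positive nonrandom constant, and both may change from line to line.

### 3.1. Below the critical constant

For the positive result we need the innovation density to be estimated consistently.

**(B5)** $\|\widehat p-p\|_\infty=O_P(T^{-\vartheta})$ for some $\vartheta>0$.

This is a condition on the bandwidth and does not involve (2.2). For $d=1$ and innovations with all moments, Lemma 3.2 of FKMN gives a range of admissible bandwidths. In our setting we have the following.

**Lemma 3.1.** *Assume (B1), (B3) and (B4). Then (B5) holds for $h=T^{-\omega}$ if $\omega>0$ is sufficiently small.*

Let $\beta^*(n)$ be the coefficients of absolute regularity of a stationary bootstrap process.

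**Theorem 3.1.** *Assume (B1), (B3) to (B5) and (2.2). There are constants $C$, $\rho<1$ and $\vartheta>0$ such that, with probability tending to one, the bootstrap process has a unique stationary distribution $\pi^*$ and*

- *(i) $\|P^{*n}(x,\cdot)-\pi^*\|\le C(1+|x|)\rho^n$ and $\beta^*(n)\le C\rho^n$ for all $x$ and $n$,*
- *(ii) $\int|x|^M\pi^*(dx)\le C$,*
- *(iii) $\|\pi^*-\pi\|+\sup_x|\pi^*(x)-\pi(x)|\le CT^{-\vartheta}$.*

### 3.2. Two counterexamples

The failures described next are not caused by starting the bootstrap process in equilibrium. For an arbitrary initial distribution, which may depend on the data, let
$$\bar\pi^*=T^{-1}\sum_{t=0}^{T-1}\mathcal L^*(X_t^*).$$
For a stationary bootstrap process this is its marginal distribution.

**Theorem 3.2.** *Let $d\ge1$ and $c_*(d)<c<1$. There is a model satisfying (B1) and (B4) in which $m$ is infinitely differentiable, $|m(x)|\le c|x|$, and $p$ is a location mixture of standard normal densities with a finite exponential moment, and which has the following property.*

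*Let $N,K,h$ satisfy (B3), and let $N(T+1)/N(T)\to1$. Then there is a sequence of sample sizes along which, with probability tending to one, the following statements hold.*

*(i) For every initial distribution,*
$$\|\bar\pi^*-\pi\|\ge\begin{cases}1/2-o(1),&d=1,\\ 1/4-o(1),&d\ge2.\end{cases}$$

*(ii) If $d=1$ and $n_T=o(T/N)$ is a given sequence, every stationary bootstrap process satisfies $\beta^*(n_T)\ge1/8$ and $E^*X_0^*\ge C^{-1}\log T$.*

For $d=1$ this model satisfies (A3) and (A5) to (A7) of FKMN. The same model serves for every choice $N=\lceil T^a\rceil$ with $0<a<1$.

The mixture in Theorem 3.2 has widely separated components, and the failure is established along a subsequence. If $c$ is allowed to be close to one, neither feature is needed.

**Theorem 3.3.** *Let $d=1$, $\eta>0$, and let the innovations have a Student distribution with $\nu>4/a$ degrees of freedom. There are $\kappa>0$ and an odd, increasing Lipschitz function $m$ with*
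$$\sup_{x\ne0}|m(x)/x|<1,\qquad \sup_{x\neq0}|m'(x)-1|\le\eta,$$
*such that the following holds under (B3). With probability tending to one as $T\to\infty$, we have $\|\bar\pi^*-\pi\|\ge\kappa$ for every initial distribution.*

**Remark 1.**

(i) By Lemma 3.1, (B5) holds in both examples for suitable bandwidths. Hence neither bound in (2.2) can be increased. We do not settle the cases $c=c_*(d)$ and $L=1$.

(ii) In both examples $\widehat m$ converges uniformly at a polynomial rate outside a set of polynomially small probability; see Lemma 5.1. The bootstrap process enters the spurious attractor only at a rate of order $N/T$, but it leaves it just as rarely.

## 4. APPLICATION TO THE SAMPLE MEAN

FKMN apply the autoregressive bootstrap to least squares estimation in a possibly misspecified model $\theta\, m_o(x)$. The simplest case is $m_o\equiv1$, where the estimator is $\bar X=T^{-1}\sum_{t=1}^TX_t$. Under (B1) and (B4), $\sqrt T(\bar X-EX_0)$ converges in distribution to $\mathcal N(0,\tau^2)$, where $\tau^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)$. The critical constant is already visible for this statistic.

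**Theorem 4.1.** *Let $d=1$.*

*(i) Under the assumptions of Theorem 3.1, the distribution of $\sqrt T(\bar X^*-E^*X_0^*)$ for the stationary bootstrap process converges weakly to $\mathcal N(0,\tau^2)$, in probability.*

*(ii) In the setting of Theorem 3.2 and along its sequence of sample sizes, we have for every $u<\infty$, uniformly in the initial distribution,*
$$\sup_{z\in\mathbb R}P^*\big(\sqrt T\,|\bar X^*-z|\le u\big)\longrightarrow0\qquad\text{in probability.}$$

In case (ii) no choice of centering repairs the bootstrap. Its confidence intervals are too long by a factor that tends to infinity.

## 5. PROOFS

*Proof of Lemma 2.1.* Suppose that $EY_i\ge(l_i+u_i)/2$ for both $i$. We may assume $u_1\le u_2$. Since $u_2/2\le EY_2\le cu_1$, we can rescale so that $u_1=1$ and $u_2=v\in[1,2c]$. Put
$$\alpha_i=P(Y_i\le l_i),\qquad Z_i=Y_i\,1\{Y_i>l_i\}.$$
Let $g$ be continuous and nondecreasing with $g(0)=0$. By (ii), the law of $A_i$ contains the part of the law of $Y_i$ lying in $(l_i,u_i)$, and its remaining mass lies at or below $u_i$. Therefore
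$$Eg(A_i)\le Eg(Z_i)+\alpha_ig(u_i). \tag{5.1}$$

*(i) Removing the lower endpoints.* We show that $\alpha_i\le1/2$. This gives
$$EZ_i\ge EY_i-l_i/2\ge u_i/2. \tag{5.2}$$
Since $Y_2\le c<v$, we have $l_2<v$ and $(l_2+v)/2\le\alpha_2l_2+(1-\alpha_2)v$. Hence $\alpha_2\le1/2$. Now (5.2) for $i=2$ yields $v/2\le(1-\alpha_2)c$. By (5.1) and $Z_2\le c$,
$$E(Y_1-c^2)_+\le cE(A_2-c)_+\le c\alpha_2(v-c)\le\tfrac12(2c-v)(v-c)\le c^2/8 .$$
If $\alpha_1>1/2$, then $E\min(Y_1,c^2)\le(l_1+c^2)/2$. Together with $EY_1\ge(l_1+1)/2$, this gives $c^2\ge4/5$, which is false. Thus (5.2) holds for both $i$.

*(ii) Two linear inequalities.* By (5.1) we have $Eg(Z_1)\le Eg(cZ_2)+\alpha_2g(cu_2)$, and likewise with the indices exchanged. Iteration gives
$$Eg(Z_1)\le\alpha_2\sum_{j=1,3,\dots}g(c^ju_2)+\alpha_1\sum_{j=2,4,\dots}g(c^ju_1), \tag{5.3}$$
and the symmetric inequality. Taking $g(y)=y$ shows that $\alpha_1+\alpha_2>0$.

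Next, (5.2) and the inequality $Z_i/u_i\le\frac12 1\{Z_i>0\}+(Z_i/u_i-\frac12)_+$ imply $\alpha_i/2\le E(Z_i/u_i-\frac12)_+$. Define
$$\psi(s)=\sum_{j=1,3,\dots}(c_*^js-\tfrac12)_+,\qquad D=1-c_*^2,\qquad D'=\tfrac12-(c^2-\tfrac12)_+>D.$$
Since $c^4<1/2$, (5.3) and its counterpart yield
$$\alpha_1D'\le\alpha_2\psi(v),\qquad \alpha_2D'\le\alpha_1\psi(1/v).$$
Thus both $\alpha_i$ are positive, and $\psi(v)\psi(1/v)>D^2$.

*(iii) The contradiction.* We have $c_*+c_*^3=1+D$ and $D=0.3430\ldots$. There are three ranges of $v$.

If $1\le v\le2c_*^3$, then
$$v\psi(v)\psi(1/v)=\big((1+D)v-1\big)(1+D-v)=vD^2-(1+D)(v-1)^2\le vD^2 .$$

If $2c_*^3\le v\le1.4$, then $c_*^5v<1/2$. The inequality between the arithmetic and geometric means gives
$$\psi(v)\psi(1/v)=\big((1+D)v-1\big)\Big(\frac{c_*}v-\frac12\Big)\le\Big(\sqrt{c_*(1+D)}-\sqrt{1/2}\Big)^2<0.337^2<D^2 .$$

If $1.4\le v\le2c_*$, then $\psi(1/v)\le c_*/1.4-1/2<0.08$ and $\psi(v)\le2(c_*^2+c_*^4+c_*^6)-3/2<1.25$. The product is below $0.1<D^2$.

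Each case contradicts step (ii). $\square$

*Proof of Theorem 2.1.* Let $\mu=N^{-1}\sum_{t=0}^{T-1}\delta_{X_t}$. For $t$ drawn uniformly from $I(x)$, put $A_x=X_{t-1}$. Put $Y_x=X_t$ if $t<T$, and $Y_x=X_0$ if $t=T$. The laws of $A_x$ and $Y_x$ are bounded above by $\mu$. The law of $A_x$ agrees with $\mu$ on the open ball with center $x$ and radius $r(x)$. By (B2),
$$\|Y_x-m(A_x)\|_2\le2B,\qquad|\widehat m(x)-EY_x|\le B, \tag{5.4}$$
where $\|Z\|_2=(E|Z|^2)^{1/2}$.

*(i) The cases $c<1/\sqrt2$ and $L<1$.* The distance to the measure $\mu$ is
$$\delta(x)=\min\{\|Z-x\|_2:\mathcal L(Z)\le\mu\}=\|A_x-x\|_2 .$$
It has Lipschitz constant one and is at most $|x|+B$. Since $\mathcal L(Y_x)\le\mu$,
$$\delta(EY_x)\le\|Y_x-EY_x\|_2. \tag{5.5}$$

If $c<1/\sqrt2$, take $V(x)=(|x|^2+\delta(x)^2)^{1/2}$. By (5.5) and (5.4),
$$V(EY_x)\le\|Y_x\|_2\le c\big(|x|+\delta(x)\big)+C\le\sqrt2\,c\,V(x)+C .$$

If $L<1$, take $V(x)=|x|+\delta(x)/(1-L)$. We have $\|Y_x-m(x)\|_2\le L\delta(x)+2B$. Hence $\delta(EY_x)\le L\delta(x)+C$ and $|EY_x|\le L|x|+L\delta(x)+C$, so that
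$$V(EY_x)\le L(2-L)V(x)+C.$$

In both cases $V$ is Lipschitz, and (2.3) follows from (5.4).

*(ii) The case $d=1$, $c<c_*$: exclusion of approximate cycles.* We claim that there are $\kappa\in(0,1/7)$ and $R_0$, depending only on $C_1,c,B$, with the following property. If $\sigma_i\in\{-1,1\}$, $\sigma_ix_i=|x_i|$ and $S=\max(|x_1|,|x_2|)\ge R_0$, then the inequalities
$$\sigma_2\widehat m(x_1)\ge|x_2|-7\kappa S,\qquad\sigma_1\widehat m(x_2)\ge|x_1|-7\kappa S \tag{5.6}$$
do not both hold.

Otherwise there is a sequence of counterexamples, with varying $m$, $T$, $N$ and data, along which $\kappa\to0$ and $S\to\infty$. Put
$$A_i=\sigma_iA_{x_i}/S,\qquad Y_1=\sigma_1Y_{x_2}/S,\qquad Y_2=\sigma_2Y_{x_1}/S .$$
These variables are bounded in $L_2$. Along a subsequence, the pairs $(A_1,Y_2)$ and $(A_2,Y_1)$ converge in distribution together with their means, and $|x_i|/S\to\xi_i$, $r(x_i)/S\to r_i\le\xi_i$.

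Let $l_i=\xi_i-r_i$ and $u_i=\xi_i+r_i$. By (5.4) and (5.6), the limits satisfy $A_i\in[l_i,u_i]$, $|Y_2|\le cA_1$, $|Y_1|\le cA_2$ and $EY_i\ge\xi_i$. If $\varphi\ge0$ is continuous with compact support in $(l_i,u_i)$, then far enough along the sequence
$$E\varphi(Y_i)\le\int\varphi(\sigma_iy/S)\,\mu(dy)=E\varphi(A_i).$$
So condition (ii) of Lemma 2.1 holds in the limit. Since $\max_i\xi_i=1$, the positive parts of the limiting $Y_i$ contradict that lemma. This proves the claim.

*(iii) The case $d=1$, $c<c_*$: construction of $V$.* With $\sigma=\operatorname{sign}x$ and $\operatorname{sign}0=1$, put
$$G(x)=\sup_{0\le s\le1}\big(-\sigma\widehat m(sx)\big)_+,\qquad V_0(x)=\max\{|x|,\,G(x)+2\kappa|x|\},\qquad V(x)=V_0(x)+\kappa|x|/4 .$$
These functions are nondecreasing in $|x|$ on each half-line, and $V$ satisfies the first part of (2.3) by (2.1).

Let $|y-\widehat m(x)|\le\kappa|x|$ and $|x|\ge R_1$. Here $R_1\ge R_0$ is so large that (2.1) gives $|y|\le3|x|$ and $V(x)\le3|x|$.

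Suppose that $y$ has sign $\sigma$. The claim with $x_1=x_2=x$ gives $|y|\le(1-6\kappa)|x|$. Hence $V_0(y)\le V_0(x)$ and $V(y)\le V(x)-\frac32\kappa^2|x|$.

Suppose that $y$ has sign $-\sigma$. Then $-\sigma\widehat m(x)\ge|y|-\kappa|x|$, which implies $|y|\le V_0(x)-\kappa|x|$. It also implies the first inequality of (5.6) for $x_1=x$, $x_2=sy$, $\sigma_2=-\sigma$ and every $s\in[0,1]$. The second inequality must therefore fail, so $G(y)\le(1-7\kappa)|x|$. Consequently
$$G(y)+2\kappa|y|\le(1-\kappa)|x|\le V_0(x)-\kappa|x| .$$
Thus $V_0(y)\le V_0(x)-\kappa|x|$ and $V(y)\le V(x)-\kappa|x|/2$.

In both cases $V(y)\le(1-\kappa^2/2)V(x)$. This proves (2.3) when $|x|\ge R_1$ and $|z|\le\kappa|x|$. Otherwise $|x|\le C(1+|z|)$, and (2.1) gives $V(\widehat m(x)+z)\le C(1+|z|)$. $\square$

We next collect the facts about the sample that are needed later. Under (B1) and (B4), $p$ is bounded and $\pi$ has a finite moment of order $M$. If $\xi_t$ is the indicator of $(X_{t-1},X_t)\in F$ and $E\xi_t=w$, the covariances of the $\xi_t$ are bounded both by $w$ and by a geometric sequence. Hence
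$$\operatorname{Var}\Big(\sum_{t=1}^T\xi_t\Big)\le C(Tw\log T+1). \tag{5.7}$$
Part (ii) of the next lemma is a version of Lemma 3.1 in FKMN.

**Lemma 5.1.** *Assume (B1), (B3) and (B4). With probability tending to one,*

- *(i) condition (B2) holds with a nonrandom $B$, and $\sup_x|N^{-1}\sum_{t\in I(x)}\varepsilon_t|\le T^{-\vartheta}$,*
- *(ii) $\sup_{x\in\mathcal X_T}|\widehat m(x)-m(x)|\le CT^{-\vartheta}$, where the $\mathcal X_T$ are nonrandom sets with $\pi(\mathcal X_T^c)\le CT^{-\vartheta}$.*

*Proof.* (i) The first two requirements of (B2) follow from (5.7) and stationarity. Fix $\omega\in(1/M,a/4)$. With probability tending to one, all $|X_t|$ and $|\varepsilon_t|$ in the sample are at most $T^\omega$.

There is a nonrandom family of $T^{O(1)}$ pairs of sets $F\subseteq F'$ with two properties. Each difference $F'\setminus F$ has volume at most $T^{-2}$. For every ball, the intersections of its interior and of its closure with $\{|y|\le T\}$ lie between the two members of some pair. To construct the family, take $k$ large. For centers with $|x|\le T^k$, round the center and the radius to a fine grid. For more distant centers, use $|y-x|-|x|=-\langle y,x/|x|\rangle+O(T^{2-k})$, and round the direction and the offset.

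The probability that a given difference $F'\setminus F$ contains $k'$ design points is at most $(\|p\|_\infty/T)^{k'}$. Take $k'$ large and fixed. Then, with probability tending to one, every $I(x)$ consists of all $t$ with $X_{t-1}\in F$, for some $F$ in the family, and at most $k'$ further indices.

For fixed $F$, list the innovations $\varepsilon_t$, $t\le T$, with $X_{t-1}\in F$ in temporal order, and continue the list with $\varepsilon_{T+1},\varepsilon_{T+2},\dots$. The selection is predictable, so the list is i.i.d. Apply Hoeffding's inequality to $|\varepsilon|^2 1\{|\varepsilon|\le T^\omega\}$ and to the coordinates of $\varepsilon1\{|\varepsilon|\le T^\omega\}$. With probability tending to one, their averages over the first $n$ entries differ from their expectations by at most $T^{2\omega}N^{-1/2}\log T$, simultaneously for all $F$ and all $n\in[N-k',N]$. The truncated innovation has mean $O(T^{-\omega})$, and the further indices contribute $O(T^{2\omega}/N)$. This proves (i).

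(ii) Consider the $O(T^{2d\vartheta})$ cubes of a grid of mesh $T^{-\vartheta}$ that meet $\{|x|\le T^\vartheta\}$. Let $\mathcal X_T$ be the union of those with $\pi$-measure at least $2N/T$. For small $\vartheta$ its complement has the required measure. By (5.7), each of these cubes contains $N$ design points except with probability $O(N^{-1}\log T)$. For small $\vartheta$ it follows that $r(x)\le\sqrt d\,T^{-\vartheta}$ on $\mathcal X_T$ with probability tending to one. Now use (i) and the Lipschitz property of $m$. $\square$

*Proof of Lemma 3.1.* For small $\omega$, the kernel estimator computed from the i.i.d. innovations themselves converges uniformly to $p$ at a polynomial rate. By Lemma 5.1(ii), its uniform distance from $\widehat p$ is at most
$$Ch^{-d-1}\,T^{-1}\sum_t\min\{1,|\widehat m(X_{t-1})-m(X_{t-1})|\}=O_P(h^{-d-1}T^{-\vartheta}).\qquad\square$$

*Proof of Theorem 3.1.* We use Theorems 1.3 and 3.2 of Hairer and Mattingly (2011), which state the following. Let a kernel $Q$ satisfy $QV\le\theta V+K_0$ with $V\ge0$ and $\theta<1$. Suppose that $Q(x,\cdot)\ge\alpha\phi$ on $\{V\le R\}$, where $\phi$ is a probability measure, $\alpha>0$ and $R>2K_0/(1-\theta)$. Then $Q$ has a unique invariant probability measure, which integrates $V$. Moreover, $Q$ is a strict contraction for the distance $\int(1+\beta V)\,d|\mu_1-\mu_2|$, where $\beta>0$ and the contraction factor depend only on $\theta,K_0,R,\alpha$.

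All bounds below hold with probability tending to one.

*(i) Drift.* By (2.1), $|\widehat\varepsilon_t|\le|X_t|+2|X_{t-1}|+C$. The ergodic theorem gives $E^*|\varepsilon_1^*|^M\le C$. By Lemma 5.1 and Theorem 2.1, there is a constant $K_0$ such that $P^{*n}V\le\theta V+K_0$ for all $n\ge1$. Put $R=3K_0/(1-\theta)$, and note that $\{V\le R\}\subseteq\{|x|\le R\}$.

For $j\ge1$ and $|x|\le R$, the laws $P^{*j}(x,\cdot)$ have uniformly bounded densities and first moments. Hence, for $0\le g\le1$ and $\varrho>0$,
$$P^{*j}g(x)\le C\int_{|y|\le\varrho}g(y)\,dy+C/\varrho. \tag{5.8}$$
Further, $\pi(z)=\int p(z-m(y))\,\pi(dy)$. So (B5) and Lemma 5.1(ii) imply
$$\sup_z|(\pi P^*)(z)-\pi(z)|\le CT^{-\vartheta}. \tag{5.9}$$

*(ii) Minorization.* Let $\Sigma$ be the support of $\pi$, and let $\bar y$ be a measurable choice of a point of $\Sigma$ nearest to $y$. This point is unique for Lebesgue almost every $y$, because the distance to $\Sigma$ is differentiable almost everywhere.

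Fix such a $y$. The data lie in $\Sigma$, and $r(y)\to|y-\bar y|$ in probability by (5.7); see also Gao, Hou and Lin (2026). Hence all neighbors of $y$ approach $\bar y$, and $\widehat m(y)\to m(\bar y)$ in probability. By (B5) and Scheffé's lemma,
$$\Delta(y):=\|P^*(y,\cdot)-P(\bar y,\cdot)\|\longrightarrow0\qquad\text{in probability}.$$
By dominated convergence, the integral of $\Delta$ over any bounded set also tends to zero in probability.

The map $y\mapsto P(y,\cdot)$ is continuous in total variation, so $P(y,\Sigma)=1$ for all $y\in\Sigma$. The $n$th power of the kernel $P(\bar y,\cdot)$ is therefore $P^n(\bar y,\cdot)$. A telescoping sum gives
$$\|P^{*(n+1)}(x,\cdot)-\pi\|\le\sum_{j=1}^nP^{*j}\Delta(x)+\int P^*(x,dy)\,\|P^n(\bar y,\cdot)-\pi\| .$$
Let $\eta>0$. By (5.8) and (B4)(ii), there is a nonrandom $n$ for which the last term is at most $\eta$ for all $|x|\le R$. For this $n$, (5.8) shows that the sum is also at most $\eta$ for all these $x$, with probability tending to one.

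Together with (5.9), this shows that the density of $P^{*(n+2)}(x,\cdot)$ differs from $\pi$ by at most $C\eta+CT^{-\vartheta}$ in the supremum norm. The density $\pi$ is continuous. For small $\eta$ we obtain a minorization by a fixed multiple of the uniform distribution on a fixed ball.

*(iii) Conclusion.* The quoted result applies to $Q=P^{*(n+2)}$. Its invariant distribution $\pi^*$ is, by uniqueness, invariant for $P^*$, and the first bound in (i) follows. Iterating (2.3) from $X_0^*=0$ and using Minkowski's inequality bounds $E^*|X_k^*|^M$ uniformly in $k$, which gives (ii). The mixing bound follows from $\beta^*(k)=\int\pi^*(dx)\|P^{*k}(x,\cdot)-\pi^*\|$; see Davydov (1973).

For (iii) we follow the decoupling idea of FKMN. By (5.9), $\|\pi P^*-\pi\|\le C\varrho^dT^{-\vartheta}+C/\varrho$ for every $\varrho$, so this distance is polynomially small. Moreover,
$$\|\pi-\pi^*\|\le k\|\pi-\pi P^*\|+C\rho^k .$$
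Take $k$ of order $\log T$. The bound for the densities follows from (5.9) and $|\pi^*(z)-(\pi P^*)(z)|\le\|\widehat p\|_\infty\|\pi^*-\pi\|$. $\square$

Both counterexamples rest on the following balance inequality.

**Lemma 5.2.** *Let $\mathcal C$ and $\mathcal H$ be disjoint sets. Suppose that $P^*(x,\mathcal H)\ge\alpha>0$ on $\mathcal C$ and $P^*(x,\mathcal H^c)\le\alpha'$ on $\mathcal H$. Then, for every initial distribution,*
$$\bar\pi^*(\mathcal C)\le\frac{\alpha'+1/T}{\alpha+\alpha'} .$$

*Proof.* Sum the inequality
$$P^*(X_t^*\in\mathcal H)-P^*(X^*_{t-1}\in\mathcal H)\ge\alpha P^*(X^*_{t-1}\in\mathcal C)-\alpha'P^*(X_{t-1}^*\notin\mathcal C)$$
over $t=1,\dots,T$. $\square$

*Proof of Theorem 3.2.* *(i) A finite configuration.* Fix $\gamma\in(c_*(d),c)$. We define finite sets $J\subseteq W\subseteq Z$, a map $s$ that vanishes outside $W$, and a number $\lambda>|W|$. Large innovations will land in $J$ and then follow $s$ through $Z$. Put
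$$f=\lambda^{-1}\sum_{z\in W}s(z).$$

For $d=1$, take $J=\{1\}$ and $W=Z=\{1,\gamma,\gamma^2,\gamma^3\}$. Let $s(\gamma^i)=\gamma^{i+1}$ for $i\le2$ and $s(\gamma^3)=0$. Since $\gamma>c_*$, we can choose $4<\lambda<2(\gamma+\gamma^2+\gamma^3)$. Then $1/2<f<3/4$. Put $H=[w_0,\infty)$, where $1/2<w_0<\min(f,\gamma^3)$.

For $d\ge2$, work in the plane of the first two coordinates. Take
$$J=W=\{(\sqrt2/\gamma,\pm\eta)\},\qquad s(\sqrt2/\gamma,\pm\eta)=(1,\pm1),\qquad Z=W\cup\{(1,\pm1)\}.$$
Then $f=(2/\lambda,0)$. Let $O$ be the open set of points that are strictly closer to every point of $W$ than to every point of $\{0\}\cup(Z\setminus W)$. Since $1<\sqrt2/\gamma<2$, we can choose $\eta>0$ and $\lambda-2>0$ so small that $W\cup\{f\}\subseteq O$ and $|z|<2$ on $W$. Let $H\subseteq O$ be a compact neighborhood of $W\cup\{f\}$.

In both cases $|s(z)|\le\gamma|z|$. The set $\bar Z=\{s(z)+z':z\in\mathbb R^d,\ z'\in J\cup\{0\}\}$ is finite and contains $Z\cup\{0\}$. Its nonzero points have norm greater than $1/2$.

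*(ii) The model.* Using smooth bumps with small supports around the points of $W$, choose $m_0$ supported in $\{1/4<|x|<4\}$ such that $|m_0(x)|\le c|x|$ and $m_0\equiv s(z)$ near every $z\in\bar Z$. Put $R_1=16$, $R_{j+1}=R_j^2$, $q_j=e^{-R_j}$ and
$$m(x)=\sum_{j\ge1}R_j\,m_0(x/R_j).$$
The summands have disjoint supports. So $m$ is smooth and Lipschitz, and $|m(x)|\le c|x|$.

Let $U_t=R_jz$ with probability $q_j$ for each $j\ge1$ and $z\in J$, and let $U_t=0$ otherwise. Put $\varepsilon_t=G_t+U_t-EU_t$, where $G_t$ is an independent standard normal vector. The density $p$ is positive and Lipschitz, and $Ee^{|\varepsilon_t|/4}<\infty$. Thus (B1) and (B4) hold.

The sequence $N/T$ tends to zero, and the ratio of its consecutive terms tends to one. Hence there are sample sizes $T=T_j$ with $N/(Tq_j)\to\lambda$. We work along this sequence and write $R=R_j$, $q=q_j$. Then $R\asymp\log T$. All statements below hold on events whose probability tends to one, with uniform error terms.

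*(iii) The sample.* No value of $U_t$ of a level higher than $j$ occurs in the sample. The lower levels, the Gaussian parts and $X_0$ are $O(\sqrt R)$. Therefore $\varepsilon_t=Rv_t+O(\sqrt R)$, where $v_t=U_t/R$ if $U_t\in RJ$, and $v_t=0$ otherwise.

Define $\zeta_0=0$ and $\zeta_t=s(\zeta_{t-1})+v_t\in\bar Z$. Within distance $o(R)$ of $Rz$, for $z\in\bar Z\setminus\{0\}$, the function $m$ equals $Rs(z)$. Within distance $o(R)$ of zero it is bounded by $\|m_0\|_\infty\sqrt R$. By induction,
$$X_t=R\zeta_t+O(\sqrt R),\qquad 0\le t\le T .$$
Without a new nonzero $v_t$, the sequence $\zeta_t$ reaches zero in at most four steps. The expected number of pairs of nonzero $v_t$ at most four steps apart is $O(Tq^2)=o(N)$. This gives the following counts of indices $t\le T$.

- For each $z\in J$, there are $Tq(1+o(1))$ indices with $\zeta_{t-1}=0$ and $v_t=z$. We call them *jumps*.
- For each $z\in Z$, there are $Tq(1+o(1))$ indices with $\zeta_{t-1}=z$ and $v_t=0$. We say that they are *of type $z$*.
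- There are $o(N)$ other indices with $\zeta_{t-1}\neq0$.

The remaining indices have $\zeta_{t-1}=v_t=0$ and are called *small*.

*(iv) The estimators.* Put $\mathcal C=\{|x|\le R/8\}$ and $\mathcal H=RH$. For $x\in\mathcal C$, all $t\in I(x)$ have $\zeta_{t-1}=0$.

For $x\in\mathcal H$, the design points near $RW$ are closer to $x$ than all the others, apart from $o(N)$ exceptions. Their number is $(|W|/\lambda+o(1))N$, and $|W|<\lambda$. So all of them are neighbors of $x$. At every other design point, $m$ is $O(\sqrt R)$. With Lemma 5.1(i) we obtain
$$\widehat m=o(R)\ \text{ on }\mathcal C,\qquad\widehat m=Rf+o(R)\ \text{ on }\mathcal H. \tag{5.10}$$

Hence the residual is $o(R)$ for a small index, $Rv_t+o(R)$ for a jump, and $R(s(z)-f)+o(R)$ for an index of type $z\in W$. A bootstrap innovation is the residual of a uniformly drawn index plus $o(1)$. We give it the name of that index.

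*(v) The bootstrap process.* By (5.10), a small innovation maps $\mathcal C$ into $\mathcal C$ and $\mathcal H$ into $\mathcal H$, while a jump maps $\mathcal C$ into $\mathcal H$. So Lemma 5.2 applies with $\alpha\sim|J|q$ and $\alpha'\sim(|J|+|Z|)q$. For $d\ge2$ these rates are $2q$ and $6q$. Since $Tq\to\infty$, we get $\bar\pi^*(\mathcal C)\le3/4+o(1)$, whereas $\pi(\mathcal C)\to1$.

Let $d=1$. From $\mathcal H$, a jump leads to $R(f+1)+o(R)$, and an innovation of type $z$ leads to $Rs(z)+o(R)$. These points lie in $\mathcal H$, except for type $\gamma^3$, which leads to $\mathcal C$. We may therefore take $\alpha'\sim q$, and we get $\bar\pi^*(\mathcal C)\le1/2+o(1)$. This proves (i).

For (ii), note that $\widehat m\ge-o(R)$ everywhere. So a jump leads into $\mathcal H$ from every state. For a stationary distribution $\pi^*$, the flows into and out of $\mathcal H$ are equal, which gives $\pi^*(\mathcal H)\ge1/2-o(1)$. In particular, $E^*X_0^*\ge R/4-o(R)$.

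The set $\mathcal C$ is entered from $\mathcal H$ with probability $q(1+o(1))$ and is left with probability at most $5q(1+o(1))$. Hence $\pi^*(\mathcal H)\le5/6+o(1)$. Since $n_Tq\to0$,
$$\beta^*(n_T)\ge P^*(X_0^*\in\mathcal H,\ X^*_{n_T}\in\mathcal H)-\pi^*(\mathcal H)^2\ge\pi^*(\mathcal H)\big(1-\pi^*(\mathcal H)\big)-o(1)\ge\tfrac5{36}-o(1).\qquad\square$$

*Proof of Theorem 3.3.* Choose a smooth function $w:(0,\infty)\to[0,1]$ with $w(4x)=w(x)$, $w=1$ on $[0.5,0.95]$ and $w=0$ on $[1,1.1]$. Put $m(0)=0$ and
$$m(x)=x\big(c-\eta_0w(|x|)\big),\qquad 1-\eta_0\le c<1 .$$
Fix $\eta_0\in(0,0.01]$ so small that $|m'-1|\le\min(\eta,1/2)$ for all such $c$. Then $0.98x\le m(x)\le cx$ for $x\ge0$, and (B1) and (B4) hold. The value of $c$ is chosen below. Write $\Phi(r)=P(\varepsilon_1>r)$, which is asymptotic to a multiple of $r^{-\nu}$. Throughout, $R$ is a large power of 4.

*(i) The tails of $\pi$.* For a two-sided stationary version, $|X_0|\le\sum_{i\ge0}c^i|\varepsilon_{-i}|$. A union bound with the thresholds $(1-\sqrt c)c^{-i/2}r$ gives
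$$\pi(|x|>r)\le C\Phi(r),\qquad r\ge1. \tag{5.11}$$

By stationarity, upcrossings and downcrossings of a level are equally likely. Hence, as $r\to\infty$,
$$P(X_0>r\ge X_1)=E\big[\Phi(r-m(X_0));\,X_0\le r\big]\sim\Phi(r).$$
The last step is dominated convergence, since the integrand is at most $\Phi((1-c)r)$.

If $X_0$ lies in $(r,(1+\eta_0)r]\cap[0.5R,0.95R]$, then $m(X_0)\le(1-\eta_0^2)r$. So $X_1\le r$ with conditional probability $1-o(1)$. Covering $[0.5R,0.95R]$ by such intervals gives, for all large $R$,
$$\pi([0.5R,0.95R])\le B_0\Phi(R). \tag{5.12}$$
The constant $B_0$ depends on $\nu$ and $\eta_0$, but not on $c$.

Now let $k$ be an integer with $1.04c^k>1$. For $0\le i<k$, consider the event that $\varepsilon_{-i}\in[1.04R,1.08R]$ and that $|X_{-i-1}|,|\varepsilon_{-i+1}|,\dots,|\varepsilon_0|$ are at most $\sqrt R$. These events are disjoint. For large $R$, each implies $X_0\in[R,1.1R]$, and each has probability asymptotic to $(1.04^{-\nu}-1.08^{-\nu})\Phi(R)$. By taking $c$ close to one we can make $k$ so large that, for all large $R$,
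$$\pi([R,1.1R])\ge200\cdot4^{\nu+1}B_0\Phi(R). \tag{5.13}$$

*(ii) The attractor.* For each $T$, let $R$ be the smallest power of 4 with $100B_0\Phi(R)\le N/T$. Then $R\to\infty$, and $N/T\le100\cdot4^{\nu+1}B_0\Phi(R)$ for large $T$. The remaining statements hold with probability tending to one.

By (5.7), (5.12) and (5.13), at most $N/50$ design points lie in $[0.5R,0.95R]$, and at least $N$ lie in $[R,1.1R]$. Let $\mathcal H=[0.8R,\infty)$. A point $x\in\mathcal H$ is closer to every point of $[R,1.1R]$ than to any point below $0.5R$. So all its neighbors are at least $0.5R$, and at least 98 percent of them exceed $0.95R$. By Lemma 5.1(i),
$$\inf_{x\in\mathcal H}\widehat m(x)\ge0.98^2\cdot0.95R-o(1)>0.9R .$$

Leaving $\mathcal H$ thus requires a residual with $|\widehat\varepsilon_t|>0.09R$. By (2.1), this forces $\max(|X_{t-1}|,|X_t|)>0.02R$. By (5.7) and (5.11), the fraction of such indices is at most $C\Phi(R)$.

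On $\mathcal C=[-R/8,R/8]$ we have $|\widehat m|\le R/4+C$. By (5.7), the indices with $X_{t-1}\in\mathcal C$ and $\varepsilon_t>2R$ make up a fraction of at least $\Phi(2R)/2$. Their residuals exceed $1.5R$, so they move the bootstrap process from $\mathcal C$ into $\mathcal H$.

Apply Lemma 5.2 with $\alpha=\Phi(2R)/2$ and $\alpha'=C\Phi(R)$. Since $\alpha\asymp\alpha'\asymp N/T$, the probability $\bar\pi^*(\mathcal C)$ stays bounded away from one, while $\pi(\mathcal C)\to1$. $\square$

*Proof of Theorem 4.1.* (i) The proof of Theorem 3.1 shows that $\|\pi^*-\pi\|$ and $\int\Delta\,d\pi$ tend to zero in probability. Hence the law of $(X_0^*,X_k^*)$ converges in total variation to that of $(X_0,X_k)$ for every $k$. By the uniform moment and mixing bounds, the autocovariances converge and are dominated by a geometric sequence. So $T\operatorname{Var}^*(\bar X^*)\to\tau^2$ in probability.

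If $\tau=0$, this proves the assertion. Otherwise we apply, as FKMN do, Theorem A.1 of Politis, Romano and Wolf (1997). It gives asymptotic normality for a row-wise stationary array with uniformly bounded fourth moments, uniformly geometric strong mixing, and normalized variances converging to a positive limit.

(ii) We continue with the notation of the proof of Theorem 3.2. Let $\mathcal A=[(f-\kappa)R,(f+\kappa)R]$, where $\kappa>0$ is so small that $w_0<f-\kappa$ and $f+\kappa<3/4$.

The points of $\bar Z$ outside $Z\cup\{0\}$ are at least $1+\gamma^3>3/2$. The corresponding design points are therefore farther from any $x\in\mathcal A$ than those near zero. So $I(x)$ consists of the design points near $RW$ and the largest of those near zero. It does not depend on $x\in\mathcal A$, and $\widehat m$ is exactly constant on $\mathcal A$.

Put $n=\lfloor1/q\rfloor$ and $k=\lfloor T/n\rfloor\asymp N$. Let $\Xi_i$ be the state $X^*_{in}$, with $\mathcal A$ collapsed to one point. Given $\Xi_0,\dots,\Xi_k$, the block sums $S_i=\sum_{(i-1)n<t\le in}X_t^*$, $i\le k$, and the sum over the incomplete last block are independent.

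Consider the event that all innovations in a block are small, except for one jump that is not the last of them. Its probability is bounded away from zero, and it makes the block end in $\mathcal A$ from any starting point. So, with $P^*$-probability tending to one, at least $k/C$ blocks start and end in $\mathcal A$.

For a block starting in $\mathcal A$, each of the following events has probability bounded away from zero and makes the block end in $\mathcal A$.

- All innovations are small. Then $S_i=nR(f+o(1))$.
- All innovations are small, except for one of type $\gamma^3$ in the first quarter and one jump in the third quarter. Then $S_i\le nR(3f/4+o(1))$.

Since $f>1/2$, the conditional law of $S_i$ for a block starting and ending in $\mathcal A$ gives mass at most $1-1/C$ to every interval of length $\ell=nR/10$.

Write $Q(S)=\sup_zP(z\le S\le z+\ell)$. The Kolmogorov–Rogozin inequality (Esseen, 1966) states that $Q(\sum_iS_i)\le C\big(\sum_i(1-Q(S_i))\big)^{-1/2}$ for independent summands. We apply it conditionally, and cover an interval of length $2u\sqrt T$ by intervals of length $\ell$. This gives
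$$\sup_zP^*\big(\sqrt T\,|\bar X^*-z|\le u\big)\le\frac C{\sqrt N}\Big(1+\frac{u\sqrt T}{nR}\Big)+o(1).$$
Since $n\asymp T/N$, the right-hand side tends to zero. $\square$
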